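\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks
\begin{document}

\title{Recovering a space from typical\\ tensor rank decompositions at large $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the canonical tensor model, the terms of a tensor rank decomposition are read as the points of a space. Obster and Sasakura introduced a regulated volume of the rank-$R$ decompositions that approximate an $N$-dimensional tensor within an allowance $\Delta$, and asked whether different decompositions describe the same space. We study this question for the tensor of heat-damped triple products of Laplace eigenfunctions on an arbitrary closed connected Riemannian manifold, at small damping time. Not every decomposition describes the manifold, but every one with small enough error and nearly minimal total weight does. Once sparse outliers are removed, its weights and inner products recover the distances and the volume measure approximately, and the homology exactly. We then prove that a decomposition drawn from the regulated volume, and projected onto the low modes, is of this kind with probability tending to one. Here the measure exponent is $w=\alpha N$ with $0<\alpha\leq1/3$, and the regulator is $\epsilon=\kappa NR$. Two limits are covered: $N\to\infty$ at large fixed $R$ if $\Delta<\alpha/2\kappa$, and $N,R\to\infty$ with $R=o(N^3)$ if $\Delta>\alpha/2\kappa$ is small. In the first limit we also evaluate the volume for an individual tensor of finite nuclear norm. To leading order at large $R$, it depends on the tensor only through that norm.
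\end{abstract}

\section{Introduction}
The canonical tensor model (CTM)~\cite{CTM} describes a spatial slice of spacetime by a real symmetric tensor $Q_{abc}$. Such a tensor has no points, so a rule is needed to turn it into a space. Kawano, Obster and Sasakura~\cite{KOS} proposed to approximate $Q$ by a sum of $R$ simple tensors, to regard each term as a point, and to call two points neighbours when their vectors have a large inner product. They tested this numerically on tensors built from the eigenfunctions of a known manifold, and recovered its topology and geometry.

A tensor has many approximate decompositions, and the rule is only meaningful if the choice does not matter. Obster and Sasakura~\cite{OS} therefore raised two problems:
\begin{itemize}
\item to count the decompositions that lie close to a given tensor;
\item to decide whether these decompositions describe the same space, and by how much they can differ.
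\end{itemize}
For the first problem they defined a regulated volume $\mathcal V_R^\epsilon(Q,\Delta)$ and computed its average over $Q$. They left open its value for an individual tensor, and the second problem.

Later work gave evidence on both. Simulations of a closely related statistical model~\cite{Profile,KS} show a classical phase, in which the terms split into dominant and minor ones and the dominant ones discretise a sphere. Sasakura~\cite{Split} analysed this splitting at large $N$, under assumptions that were checked numerically. On the mathematical side, the full list of eigenfunction triple products determines a manifold, and specific geometric properties can be read from it~\cite{SS,GS}. These results concern the tensor and not its decompositions. Recovery theorems for tensor decompositions, such as~\cite{Li}, assume finitely many nearly orthogonal terms, whereas neighbouring points of a space are nearly parallel. We know of no earlier proof that the rule of~\cite{KOS} recovers a general manifold.

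In this work we give such a proof for the decompositions that dominate the volume. The link between the two problems is the nuclear norm $\|Q\|_*$, the least total weight of a decomposition of $Q$. Take the parameters of the volume to be $w=\alpha N$ and $\epsilon=\kappa NR$, with $0<\alpha\leq1/3$, and let $\Delta<\alpha/2\kappa$. For any fixed tensor of finite nuclear norm, with truncation $Q^{(N)}$ to $N$ dimensions, we find
\begin{equation*}
\frac{\mathcal V_R^\epsilon(Q^{(N)},\Delta)}{\mathcal V_R^\epsilon(0,\Delta)}=\exp\Big(-\big(\gamma\|Q\|_*+o(1)\big)N\sqrt R\Big)
\end{equation*}
as first $N$ and then $R$ tends to infinity, with an explicit $\gamma>0$. Moreover, the low modes of a typical decomposition have nearly minimal weight. The latter also holds when $\Delta>\alpha/2\kappa$, for $N,R\to\infty$ with $R=o(N^3)$.

We then take $Q$ to be the heat-damped triple-product tensor of a closed connected manifold $M$, at small damping time. We prove that accurate decompositions of nearly minimal weight consist of approximate heat kernels, spread evenly over $M$, apart from outliers of small total weight. Hence a typical decomposition, projected onto the low modes and cleared of outliers, describes $M$. This holds in both limits, provided $\Delta$ is small in the second. The limit $\epsilon\to0$ at fixed $R$ is not covered.

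The paper is organised in the following way. Section~\ref{sec:def} defines the volume, the tensor of a manifold and the space of a decomposition. Section~\ref{sec:vol} analyses the volume for an arbitrary tensor, and section~\ref{sec:stab} treats the decompositions of nearly minimal weight. The two are combined in section~\ref{sec:main} into the main result, proposition~\ref{prop:main}. Section~\ref{sec:concl} discusses what remains open. Three lemmas and the standard facts we use are collected in the appendices.

\section{Spaces described by tensor rank decompositions}\label{sec:def}
All tensors are real, symmetric and of degree three, with norm $\|Q\|^2=\sum Q_{abc}^2$. We write $Q(u,v,z)$ for the trilinear form and $Q(u)=Q(u,u,u)$. We regard $\RR^N$ as the first $N$ coordinates of $\ell^2$, with projection $\Pi_N$, and write $Q^{(N)}$ for the truncation of $Q$ to these coordinates.

Since the degree is odd, signs can be absorbed in the vectors, and a decomposition takes the form
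\begin{equation}
\Phi=\sum_{i=1}^R\rho_i^{\otimes3}=\sum_{i=1}^R\lambda_i\,\phi_i^{\otimes3},\qquad \lambda_i=|\rho_i|^3,\quad \phi_i=\rho_i/|\rho_i|.
\end{equation}
Zero terms are ignored. We call $\lambda_i$ the weight of a term. The nuclear norm $\|Q\|_*$ is the infimum of $\sum_i\lambda_i$ over all finite or countable decompositions with $\Phi=Q$~\cite{FL}.

In these variables, the volume introduced in~\cite{OS} for a tensor on $\RR^N$ is
\begin{equation}\label{eq:V}
\mathcal V_R^\epsilon(Q,\Delta)=3^R\int_{\RR^{NR}}\prod_{i=1}^R|\rho_i|^{3w-N}\e^{-\epsilon|\rho_i|^6}\dd\rho_i\ \Theta\big(\Delta-\|Q-\Phi\|^2\big),
\end{equation}
where $\Theta$ is the step function. A \emph{random decomposition} of $Q$ is one drawn with probability density proportional to this integrand. Throughout, we fix constants $\alpha$ and $\kappa$ and put
\begin{equation}\label{eq:scaling}
w=\alpha N,\qquad\epsilon=\kappa NR,\qquad 0<\alpha\leq\tfrac13,\quad\kappa>0.
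\end{equation}
The value $\alpha=1/3$ gives the measure of the CTM matrix model~\cite{Phases}. If the step function is omitted, the terms are independent and $\|\Phi\|^2$ has mean
\begin{equation*}
\Delta_0:=\frac{Rw}{2\epsilon}=\frac{\alpha}{2\kappa}.
\end{equation*}
We call the regulator \emph{weak} if $\Delta<\Delta_0$ and \emph{strong} if $\Delta>\Delta_0$.

Next let $M$ be a smooth closed connected Riemannian manifold of dimension $d\geq1$. An orthonormal basis of real Laplace eigenfunctions $f_a$, ordered by eigenvalue, identifies $L^2(M)$ with $\ell^2$. For a damping time $0<t\leq1$, put $\tilde f_a=\e^{t\nabla^2}f_a$. The \emph{tensor of $M$} is
\begin{equation}\label{eq:QM}
Q_{abc}=(8\pi)^{3d/4}\,t^{d/4}\int_M\tilde f_a\tilde f_b\tilde f_c\,\dd x.
\end{equation}
Up to the prefactor and a cutoff on the modes, this is the tensor of~\cite{KOS}. Let $p_t$ be the heat kernel, and let
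\begin{equation*}
k_x=\frac{p_t(x,\cdot)}{\sqrt{p_{2t}(x,x)}},\qquad\mathcal K=\{k_x:x\in M\}.
\end{equation*}
These unit vectors form the heat kernel embedding of $M$~\cite{BBG}. In terms of them,
\begin{equation}\label{eq:Qnu}
Q=\int_Mk_x^{\otimes3}\,\dd\nu(x),\qquad\dd\nu=(1+O(t))\,t^{-d/2}\dd x.
\end{equation}
We write $W=\nu(M)$, so that $\|Q\|_*\leq W$. Thus $W$ counts the cells of size $\sqrt t$ in $M$. A finite decomposition is called \emph{$\delta$-economical} if
\begin{equation}\label{eq:econ}
\|Q-\Phi\|\leq\delta\,t^{d/4}\qquad\text{and}\qquad\sum_i\lambda_i\leq W+\delta.
\end{equation}
Fine Riemann sums for~\eqref{eq:Qnu} are examples.

Finally we define the space of a decomposition. Fix a resolution $\eta>0$, and let $\theta$ be half the volume of a ball of radius $\eta/3$ in $\RR^d$. To remove outliers we use a device from density-based clustering~\cite{DBSCAN}. The \emph{core} consists of the terms $i$ with
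\begin{equation*}
\sum_{j:\ |\phi_j-\phi_i|\leq\eta}\lambda_j\geq\theta.
\end{equation*}
Let $X_c$ be the simplicial complex whose simplices are the sets of core terms with $\phi_i\cdot\phi_j\geq c$ for all pairs. Give each edge of $X_{1/2}$ the length $\ell=\sqrt{8t\log2}$, and let $D(i,j)$ be the resulting graph distance. Apart from $d$ and the unit of length, these definitions use only the weights and the inner products.

We say that a decomposition \emph{describes $M$ with resolution $\eta$} if there are points $x_i\in M$, one for each core term, with the following properties.
\begin{enumerate}
\item[(a)] $|\phi_i-k_{x_i}|\leq2\eta$, and every point of $M$ is within $\eta\sqrt t$ of some $x_i$.
\item[(b)] $|D(i,j)-\dist(x_i,x_j)|\leq C_0\eta\,\dist(x_i,x_j)+\ell$, where $C_0$ is an absolute constant fixed in the proof of proposition~\ref{prop:space}.
\item[(c)] The probability measure giving $x_i$ a mass proportional to $\lambda_i$ is within Prokhorov distance $\eta$ of the normalised volume of $M$.
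\item[(d)] The image of $H_*(X_{1/2})\to H_*(X_{1/4})$ is isomorphic to $H_*(M)$.
\end{enumerate}
In particular, such spaces converge to $M$ in the measured Gromov--Hausdorff sense as $\eta,t\to0$. Property (d) says that persistent homology, the tool used in~\cite{KOS}, returns the correct answer.

\section{Derivation of the volume formula for a given tensor}\label{sec:vol}
In this section $Q$ is any tensor on $\ell^2$ with $\|Q\|_*<\infty$. We split each vector into a part in a fixed subspace and a transverse part, as in~\cite{Split}. We then show that the terms decouple, so that each pays a separate cost.

Put $\beta=\max(0,\frac{\alpha}{2\Delta}-\kappa)$, which is positive exactly when the regulator is weak. For $s\geq0$ and $\sigma>0$ define
\begin{equation}\label{eq:g}
g(s,\sigma)=-\frac12\log\sigma+\frac{1-3\alpha}{2}\log(s+\sigma)+\kappa(s+\sigma)^3+\beta(\sigma^3+3s\sigma^2).
\end{equation}
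This function increases with $s$. At $s=0$ it has a unique minimum $g_0$, at $\sigma_0=\min(\Delta,\Delta_0)^{1/3}$. The cost of a term, and the least cost per unit weight, are
\begin{equation}\label{eq:gamma}
h(s)=\min_{\sigma>0}g(s,\sigma)-g_0,\qquad\gamma=\min_{s>0}\frac{h(s)}{s^{3/2}}.
\end{equation}
From $g(s,\sigma)\geq g(0,\sigma)+3\kappa s\sigma^2+\kappa s^3$ we get $h(s)\geq c\min(s,1)+\kappa s^3$ with $c>0$. Hence $\gamma$ is positive and is attained at some $s_*>0$. Let $\sigma_*$ minimise $g(s_*,\cdot)$.

\begin{proposition}\label{prop:weak}
Assume~\eqref{eq:scaling}, $\|Q\|_*<\infty$ and $\Delta<\Delta_0$. Then
\begin{equation}\label{eq:volume}
\lim_{R\to\infty}\lim_{N\to\infty}\frac{1}{N\sqrt R}\log\frac{\mathcal V_R^\epsilon(Q^{(N)},\Delta)}{\mathcal V_R^\epsilon(0,\Delta)}=-\gamma\,\|Q\|_*,
\end{equation}
where the inner limit may be read as either $\limsup$ or $\liminf$. Furthermore, fix $n$ and $\tau>0$. If $R$ is large enough, and $N$ is large enough in terms of $R$, then a random decomposition of $Q^{(N)}$ satisfies
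\begin{equation}\label{eq:typical}
\Big\|Q^{(n)}-\sum_i(\Pi_n\rho_i)^{\otimes3}\Big\|\leq\tau,\qquad\sum_i|\Pi_n\rho_i|^3\leq\|Q\|_*+\tau
\end{equation}
with probability at least $1-\e^{-N}$.
\end{proposition}
\begin{proof}
\textbf{Step one}: Reduce to a finite-dimensional minimisation.\\
Fix $R$, and choose $n'\geq n$ with $\|Q-Q^{(n')}\|\leq1/R$. Write $R^{1/6}\rho_i=\psi_i+\xi_i$, with $\psi_i\in\RR^{n'}$ and $\xi_i$ orthogonal to $\RR^{n'}$. Put
\begin{equation*}
s_i=|\psi_i|^2,\quad\Gamma_{ij}=\xi_i\cdot\xi_j,\quad\Psi=R^{-1/2}\sum_i\psi_i^{\otimes3},\quad\Lambda=R^{-1/2}\sum_is_i^{3/2}.
\end{equation*}
For $N\geq n'+R$, Lebesgue measure on the $\xi_i$ induces a multiple of the Wishart measure $(\det\Gamma)^{(N-n'-R-1)/2}\dd\Gamma$ on positive definite matrices. Up to a constant, the measure in~\eqref{eq:V} without the step function therefore becomes $\e^{-NS}(\det\Gamma)^{-(n'+R+1)/2}\dd\psi\,\dd\Gamma$, where
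\begin{equation}\label{eq:S}
S=-\frac12\log\det\Gamma+\sum_i\Big[\frac{1-3\alpha}{2}\log(s_i+\Gamma_{ii})+\kappa(s_i+\Gamma_{ii})^3\Big].
\end{equation}
The rescaled error $E=R\|Q^{(n')}-\Phi\|^2$ equals
\begin{equation}\label{eq:E}
E=R\|Q^{(n')}-\Psi\|^2+\sum_{i,j}\big[3(\psi_i\cdot\psi_j)^2\Gamma_{ij}+3(\psi_i\cdot\psi_j)\Gamma_{ij}^2+\Gamma_{ij}^3\big].
\end{equation}
With $C_1=2\sqrt\Delta+1$, the constraint $\|Q^{(N)}-\Phi\|^2\leq\Delta$ implies $E\leq R\Delta+C_1$, and it follows from $E\leq R\Delta-C_1$.

The measure has finite mass for $N=n'+R$, so Laplace's principle applies as $N\to\infty$. The mass of any set is at most $\e^{-N\inf S+o(N)}$, with the infimum taken over that set, and for open sets this is also a lower bound.

\textbf{Step two}: Bound $S$ from below.\\
Lemma~\ref{lem:dec} in the appendix gives
\begin{equation}\label{eq:dec}
S+\beta E\geq Rg_0+\beta R\|Q^{(n')}-\Psi\|^2+\sum_ih(s_i).
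\end{equation}
Put $S_0=Rg_0-\beta R\Delta$. For $Q=0$ the constraint is exactly $E\leq R\Delta$, and~\eqref{eq:dec} gives $S\geq S_0$. Equality holds at $\psi_i=0$, $\Gamma=\sigma_0I$, which is a limit of interior points. So the denominator in~\eqref{eq:volume} has exponent $S_0$.

For general $Q$, on the set $E\leq R\Delta+C_1$ we obtain
\begin{equation}\label{eq:lower}
S-S_0\geq\beta R\|Q^{(n')}-\Psi\|^2+\gamma\sqrt R\,\Lambda-\beta C_1.
\end{equation}
If $S-S_0=O(\sqrt R)$, it follows that $\|Q-\Psi\|\to0$ as $R\to\infty$. The nuclear norm is lower semicontinuous (appendix~\ref{app:nuc}), so $\Lambda\geq\|Q\|_*-o(1)$. Hence $S-S_0\geq(\gamma\|Q\|_*-o(1))\sqrt R$ on the whole set.

\textbf{Step three}: Construct a matching configuration.\\
Fix $\zeta>0$. Write $Q=\sum_lu_l^{\otimes3}$ with $\sum_l|u_l|^3\leq\|Q\|_*+\zeta$, and choose $L$ with $\sum_{l>L}|u_l|^3\leq\zeta$. Put $v_l=\Pi_{n'}u_l$, and omit the zero vectors. We take $\Gamma$ block diagonal. Apart from the first term of~\eqref{eq:E}, the quantity $S+\beta E$ is then a sum over the blocks.

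For each $l\leq L$ use a block of $m=\lceil\sqrt R\,|v_l|^3/s_*^{3/2}\rceil$ terms, with
\begin{equation*}
\psi_i=(\sqrt R/m)^{1/3}v_l,\qquad\Gamma_{ij}=\sigma_*\Big(\delta_{ij}-\frac{m-1}{m^2}\Big).
\end{equation*}
These terms contribute exactly $v_l^{\otimes3}$ to $\Psi$, and $s_i\leq s_*$. The block has determinant $\sigma_*^m/m$, and
\begin{equation*}
\Gamma_{ii}\leq\sigma_*,\quad\sum_{i,j}\Gamma_{ij}=\sigma_*,\quad\sum_{i,j}\Gamma_{ij}^2\leq m\sigma_*^2,\quad\sum_{i,j}\Gamma_{ij}^3\leq m\sigma_*^3.
\end{equation*}
It therefore contributes at most
\begin{equation*}
m\,g(s_*,\sigma_*)+\tfrac12\log m+3\beta s_*^2\sigma_*\leq mg_0+\gamma\sqrt R\,|u_l|^3+O(\log R).
\end{equation*}

For the tail we use Maurey's sampling argument~\cite{Pisier}. Draw $m'=\lceil\zeta\sqrt R\rceil$ independent vectors $v_l$ with $l>L$, with probabilities proportional to $|v_l|^3$. Rescale them to a common length so that $\sum\psi_i^{\otimes3}$ has mean $\sqrt R\sum_{l>L}v_l^{\otimes3}$. This length is at most $1$, so the variance is at most $m'$. Some outcome therefore gives $R\|Q^{(n')}-\Psi\|^2\leq m'$. Let each of these terms be its own block, with $\Gamma_{ii}=\sigma_0$. Together with the first term of~\eqref{eq:E}, they contribute at most $m'g_0+O(m')$.

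So far we have used $O(\sqrt R)$ terms, and they contribute $O(\sqrt R)$ to $E$. Give the remaining terms $\psi_i=0$ and $\Gamma=\sigma I$, with $\sigma=\sigma_0+O(R^{-1/2})$ chosen so that $E=R\Delta-C_1-1$. Since $\sigma_0$ minimises $g(0,\cdot)$, each contributes $g_0+O(1/R)$. In total,
\begin{equation}\label{eq:upper}
S-S_0\leq\big(\gamma\|Q\|_*+O(\zeta)\big)\sqrt R+O(L\log R).
\end{equation}
As $\zeta$ is arbitrary, this and step two prove~\eqref{eq:volume}.

\textbf{Step four}: Identify the typical configurations.\\
If~\eqref{eq:typical} fails, then $\|Q^{(n')}-\Psi\|>\tau$ or $\Lambda>\|Q\|_*+\tau$, because projections do not increase norms. For large $R$, \eqref{eq:lower} then gives $S-S_0\geq\gamma(\|Q\|_*+\tau)\sqrt R-\beta C_1$. If $\zeta$ is small and $R$ is large, this exceeds~\eqref{eq:upper} by at least $2$. Laplace's principle gives the probability bound.
\end{proof}

Note that the first inequality in~\eqref{eq:typical} holds even when $\Delta$ is much larger than $\|Q\|^2$. The transverse parts use up the whole allowance, so that any mismatch in the low modes is expensive. Note also that $h(s)/s^{3/2}\to\infty$ as $s\to0$. By~\eqref{eq:dec} and~\eqref{eq:upper}, almost all of $\Lambda$ is thus carried by $O(\sqrt R)$ terms. This is the splitting into dominant and minor terms mentioned in the introduction.

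For a strong regulator we can let $R$ be much larger than $N$.

\begin{proposition}\label{prop:strong}
Assume~\eqref{eq:scaling}, $\|Q\|_*<\infty$ and $\Delta>\Delta_0$. Fix $n$ and $\tau>0$, and let $N,R\to\infty$ with $R=o(N^3)$. With probability tending to one, a random decomposition of $Q^{(N)}$ satisfies
\begin{equation}\label{eq:typical2}
\Big\|Q^{(n)}-\sum_i(\Pi_n\rho_i)^{\otimes3}\Big\|\leq\sqrt\Delta,\qquad\sum_i|\Pi_n\rho_i|^3\leq\|Q\|_*+\tau.
\end{equation}
\end{proposition}
\begin{proof}
The first inequality follows by projecting the constraint. Let $\mathbb P$ be the law of the independent terms obtained by omitting the step function. Write $R^{1/6}\rho=\psi+\xi$ with $\psi\in\RR^n$, and put $\sigma=|\xi|^2$. Now $\beta=0$, and $(\psi,\sigma)$ has density proportional to $\e^{-Ng(|\psi|^2,\sigma)}\sigma^{-(n+2)/2}$.

\textbf{Step one}: Large weight is unlikely.\\
We claim that for $0<\gamma'<\gamma$,
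\begin{equation}\label{eq:mgf}
\mathbb E\,\e^{\gamma'N|\psi|^3}=1+O(N^{-1/2}).
\end{equation}
Fix a small $\zeta>0$. The region $|\psi|\geq\zeta$ contributes an exponentially small amount by Laplace's principle, since $h(s)-\gamma's^{3/2}$ has a positive infimum on $s\geq\zeta^2$.

Next write $|\psi|^2=rq$ with $r=|\psi|^2+\sigma$. The event $r>2\sigma_0$ has exponentially small probability. For small $\zeta$, its intersection with $|\psi|<\zeta$ therefore also contributes an exponentially small amount.

In the remaining region, $\gamma'N|\psi|^3$ is at most $Nq/8$ and also at most $CN^{-1/2}(Nq)^{3/2}$. The variable $q$ has the beta distribution with parameters $n/2$ and $(N-n)/2$, so $\mathbb E\,\e^{Nq/4}$ is bounded. Using $\e^x-1\leq x\e^x$ gives~\eqref{eq:mgf}.

Since $R/\sqrt N=o(N\sqrt R)$, Markov's inequality yields
\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\sum_i|\Pi_n\rho_i|^3>\|Q\|_*+\tau\Big)\leq\exp\Big(-\big(\gamma(\|Q\|_*+\tau)-o(1)\big)N\sqrt R\Big).
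\end{equation}

\textbf{Step two}: The constraint is more likely than this.\\
Fix $\zeta>0$. Choose finitely many nonzero $u_l\in\RR^{n'}$ such that $\sum u_l^{\otimes3}$ is within $\zeta$ of $Q$ and $\sum|u_l|^3\leq\|Q\|_*+\zeta$. In this step we split the vectors along $\RR^{n'}$.

For each $l$, mark $\lceil\sqrt R\,|u_l|^3/s_*^{3/2}\rceil$ terms. Require their $(\psi,\sigma)$ to lie in a small fixed neighbourhood of $(\sqrt{s_*}\,u_l/|u_l|,\sigma_*)$. For large $N$, each marked term does so with probability at least $\e^{-N(h(s_*)+\zeta)}$. The sum $\Psi=R^{-1/2}\sum\psi_i^{\otimes3}$ over the marked terms is then within $3\zeta$ of $Q^{(N)}$.

Condition on the values of $(\psi,\sigma)$ for the marked terms. Then $\Phi-\Psi$ is a sum of independent tensors, with total variance at most $\Delta_0+O(R^{-1/2})$. The unmarked terms have mean zero. The mean of a marked term comes from $\psi\otimes\mathbb E\,\xi\otimes\xi$ and has norm $O(R^{-1/2}N^{-1/2})$. Hence $\mathbb E\|\Phi-\Psi\|^2\leq\Delta_0+o(1)$.

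If $\zeta$ is small, Markov's inequality shows that the constraint holds with conditional probability bounded away from zero. Letting $\zeta\to0$, we get
\begin{equation*}
\mathbb P\big(\|Q^{(N)}-\Phi\|^2\leq\Delta\big)\geq\exp\Big(-\big(\gamma\|Q\|_*+o(1)\big)N\sqrt R\Big).
\end{equation*}
Dividing~\eqref{eq:chernoff} by this bound completes the proof.
\end{proof}

\section{Stability of the geometric interpretation}\label{sec:stab}
From now on $Q$ is the tensor~\eqref{eq:QM} of $M$. We first show that the geometric decomposition~\eqref{eq:Qnu} has minimal weight to all orders in $t$, and we bound how far any other decomposition can be from it.

\begin{proposition}\label{prop:stab}
For every $M$ and $J\geq1$ there are $c,C,t_0>0$ with the following property. If $t<t_0$, then every finite or countable decomposition with $\sum_i\lambda_i\leq2W$ satisfies
\begin{equation}\label{eq:stab}
c\sum_i\lambda_i\dist(\phi_i,\mathcal K)^2\leq\sum_i\lambda_i-W+C\big(t^{-d/4}\|Q-\Phi\|+t^J\big).
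\end{equation}
In particular, $W-Ct^J\leq\|Q\|_*\leq W$.
\end{proposition}
\begin{proof}
Apply lemmas~\ref{lem:cert} and~\ref{lem:gap} with exponent $J'=J+d$. They give a tensor $A$ with $\|A\|\leq Ct^{-d/4}$ such that
\begin{equation*}
A(k_x)\geq1-Ct^{J'},\qquad A(\phi)\leq1+Ct^{J'}-c\dist(\phi,\mathcal K)^2
\end{equation*}
for all $x\in M$ and all unit vectors $\phi$. By~\eqref{eq:Qnu},
\begin{equation*}
(1-Ct^{J'})W\leq A\cdot Q\leq\sum_i\lambda_iA(\phi_i)+\|A\|\,\|Q-\Phi\|.
\end{equation*}
Since $W=O(t^{-d/2})$, this gives~\eqref{eq:stab}. Taking $\Phi=Q$ gives the lower bound on $\|Q\|_*$.
\end{proof}

The use of a dual tensor to certify minimality is standard~\cite{FL,Li}. What is special here is that $A$ has to be maximal, to all orders, on a whole manifold of vectors. In flat space, the sharp Young inequality shows that a multiple of the tensor~\eqref{eq:QM} at time $t/3$ has this property. Lemma~\ref{lem:cert} corrects it for curvature.

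\begin{proposition}\label{prop:space}
There is an absolute constant $\eta_0>0$ such that for every $M$ and $0<\eta\leq\eta_0$ there are $\delta,t_0>0$ with the following property. If $t<t_0$, then every $\delta$-economical decomposition of the tensor of $M$ describes $M$ with resolution $\eta$.
\end{proposition}
\begin{proof}
Consider any sequence of $\delta$-economical decompositions with $\delta,t\to0$. It suffices to show that (a)--(d) eventually hold. We measure lengths on $M$ in units of $\sqrt t$. Let $x_i$ minimise $e_i=|\phi_i-k_{x_i}|$. Proposition~\ref{prop:stab} gives $\sum_i\lambda_ie_i^2\to0$. By appendix~\ref{app:heat}, uniformly in $x$ and $y$,
\begin{equation}\label{eq:kk}
0\leq k_x\cdot k_y=\e^{-\dist(x,y)^2/8}+o(1),
\end{equation}
and $k_x\cdot k_y$ has a Gaussian upper bound.

\textbf{Step one}: The weights are locally uniform.\\
Let $\mu$ be the measure with mass $\lambda_i$ at $x_i$. For every $\zeta>0$ and $z\in M$,
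\begin{equation*}
\big|(\phi_i\cdot k_z)^3-(k_{x_i}\cdot k_z)^3\big|\leq\zeta\,(k_{x_i}\cdot k_z)^3+C_\zeta e_i^2.
\end{equation*}
Also $|\Phi(k_z)-Q(k_z)|\leq\delta$, and $Q(k_z)\to\int_{\RR^d}\e^{-3|v|^2/8}\dd v$ by~\eqref{eq:Qnu}. Multiplying by $\lambda_i$ and summing, we obtain
\begin{equation}\label{eq:conv}
\int(k_x\cdot k_z)^3\dd\mu(x)\longrightarrow\int_{\RR^d}\e^{-3|v|^2/8}\dd v\qquad\text{uniformly in }z.
\end{equation}
In particular, $\mu$ is uniformly bounded on unit balls.

View $\mu$ in normal coordinates around any sequence of centres. Every subsequential vague limit is a tempered measure. By~\eqref{eq:conv}, it has the same convolution with $\e^{-3|v|^2/8}$ as Lebesgue measure. The Fourier transform of a Gaussian has no zeros, so the limit is Lebesgue measure. Hence the $\mu$-mass of a ball of fixed radius tends to its Euclidean volume, uniformly in the centre.

\textbf{Step two}: Identify the core.\\
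Call a term good if $e_i\leq\eta/3$. The total weight of the other terms tends to zero. By step one, every ball of radius $\eta/3$ therefore contains good terms of total weight $2\theta+o(1)$.

If $i$ and $j$ are good and $\dist(x_i,x_j)\leq\eta/3$, then $|\phi_i-\phi_j|\leq\eta$ by~\eqref{eq:kk}. So every good term lies in the core. Conversely, every core term is within $\eta$ of a good term, and hence has $e_i\leq2\eta$. This proves (a).

Now integrate~\eqref{eq:conv} against a continuous function of $z$. This shows that $\mu/W$ converges weakly to the normalised volume. The weight outside the core tends to zero, so (c) follows.

\textbf{Step three}: Recover distances and homology.\\
By (a) and~\eqref{eq:kk}, $\phi_i\cdot\phi_j$ is within $5\eta$ of $\e^{-\dist(x_i,x_j)^2/8}$ on the core. For small $\eta_0$ and an absolute constant $C$, two core terms are therefore joined in $X_{1/2}$ if $\dist(x_i,x_j)\leq\ell-C\eta$, and are not joined if $\dist(x_i,x_j)\geq\ell+C\eta$. The same holds for $X_{1/4}$ with $\sqrt2\,\ell$ in place of $\ell$.

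It follows that $\dist(x_i,x_j)\leq(1+C\eta/\ell)D(i,j)$. Conversely, cut a minimising geodesic into pieces of length at most $\ell-(C+2)\eta$, and replace the interior endpoints by core points within distance $\eta$. This gives
\begin{equation*}
D(i,j)\leq\frac{\ell\,\dist(x_i,x_j)}{\ell-(C+2)\eta}+\ell,
\end{equation*}
and proves (b) with an absolute constant $C_0$.

For (d) we use the interleaving argument of~\cite{CO}. Let $Y_r$ be the Vietoris--Rips complex of $M$ at scale $r$, and let $\pi$ send each point of $M$ to a core term whose $x_i$ is nearest. For small $\eta_0$ we have simplicial maps
\begin{equation*}
Y_{\ell/2}\xrightarrow{\ \pi\ }X_{1/2}\xrightarrow{\ x\ }Y_{6\ell/5}\xrightarrow{\ \pi\ }X_{1/4}\xrightarrow{\ x\ }Y_{2\ell}.
\end{equation*}
The composite of two consecutive maps moves points by at most $\eta$ in $M$, so it is contiguous to the inclusion. For small $t$, the inclusions between these $Y_r$ induce isomorphisms on homology, and $H_*(Y_r)\cong H_*(M)$ (appendix~\ref{app:rips}). Hence the second map is surjective on homology and the third is injective. The image of their composite is thus isomorphic to $H_*(M)$.
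\end{proof}

\section{The space of a typical decomposition}\label{sec:main}
We can now state the main result.

\begin{proposition}\label{prop:main}
Let $M$ be a smooth closed connected Riemannian manifold, let $0<\eta\leq\eta_0$, and take $\delta$ and $t_0$ from proposition~\ref{prop:space}. Fix $t<t_0$, let $Q$ be the tensor of $M$, and fix $n$ with $\|Q-Q^{(n)}\|\leq\delta t^{d/4}/2$. Assume~\eqref{eq:scaling}, and let $\rho_1,\ldots,\rho_R$ be a random decomposition of $Q^{(N)}$.

Then $\Pi_n\rho_1,\ldots,\Pi_n\rho_R$ describes $M$ with resolution $\eta$, with probability tending to one, in each of the following limits:
\begin{enumerate}
\item[(i)] $0<\Delta<\Delta_0$, the rank $R$ is fixed and large enough, and $N\to\infty$;
\item[(ii)] $\Delta_0<\Delta\leq\delta^2t^{d/2}/4$, and $N,R\to\infty$ with $R=o(N^3)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply proposition~\ref{prop:weak} in case (i) and proposition~\ref{prop:strong} in case (ii), with $\tau=\delta t^{d/4}/2$. Since $\|Q\|_*\leq W$, the projected decomposition is $\delta$-economical with probability tending to one. Proposition~\ref{prop:space} then applies.
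\end{proof}

Case (i) allows any allowance $\Delta$ and an arbitrarily small $\kappa>0$. Case (ii) includes the rank $R=(N+2)(N+3)/2$ that occurs in the wave function of the CTM~\cite{Phases}. In both cases, two independent random decompositions give spaces that are close to each other, because both are close to $M$.

One cannot replace ``typical'' by ``all''. Take a $\delta$-economical decomposition and two core terms $i,j$ that lie far apart in $M$. Put $u=(\phi_i+\phi_j)/|\phi_i+\phi_j|$, and add the two terms $\pm\theta^{1/3}u$. This does not change $\Phi$. The new term along $u$ has weight $\theta$, so it lies in the core, and it is a neighbour of both $i$ and $j$. Now $D(i,j)\leq2\ell$, so the space has acquired a wormhole.

The extra weight in this example is only $2\theta$, which is a fraction $O(t^{d/2})$ of the total. The excess weight in~\eqref{eq:econ} must therefore be small in absolute terms. This is why proposition~\ref{prop:stab} is needed to high order in $t$.

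\section{Conclusions and discussions}\label{sec:concl}
In the limits we have considered, counting decompositions selects a geometry. The regulated volume is dominated by decompositions whose low modes have nearly minimal weight. For the tensor of a closed manifold at small damping time, accurate decompositions of this kind consist of approximate heat kernels, up to outliers of small weight. The inequality~\eqref{eq:stab} measures how much two of them can differ: the weighted mean square distance to the heat kernels is controlled linearly by the excess weight and the error. No symmetry of the manifold is needed.

Several cases remain open. First, we keep $\kappa>0$ fixed as $R$ grows. The limit $\epsilon\to0$ at fixed $R$ taken in~\cite{OS} is not covered, and neither are best rank-$R$ approximations with no control of the weights. Secondly, the proof for a weak regulator uses the Gram matrix of the transverse parts and takes $N\to\infty$ first. It would be interesting to reach $R\sim N^2/2$, where the matrix model has its phase transition~\cite{Phases}. Thirdly, we keep the damping time fixed as $N$ grows, and we read the space from the low modes. The numerical work in~\cite{KOS} places the cutoff near the damping scale and uses the full vectors. Finally, we have treated tensors that come from a manifold. Whether the dynamics of the CTM favours such tensors is a separate question.

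\appendix
\section{Lemmas}
The first lemma shows that correlations between the transverse parts cannot beat the sum of the single-term costs. The convexity behind it is that of Kempf and Ness~\cite{KN}.

\begin{lemma}\label{lem:dec}
The inequality~\eqref{eq:dec} holds for all vectors $\psi_i$ and all positive definite $\Gamma$.
\end{lemma}
\begin{proof}
The sum $\sum_{i,j}(\psi_i\cdot\psi_j)^2\Gamma_{ij}$ is the trace of a product of two positive semidefinite matrices, so we may drop it. For fixed $\psi_i$, put
\begin{equation*}
F(\Gamma)=S+\beta\sum_{i,j}\big[3(\psi_i\cdot\psi_j)\Gamma_{ij}^2+\Gamma_{ij}^3\big].
\end{equation*}
Let $\sigma_i$ minimise $g(s_i,\cdot)$, and let $\Sigma=\mathrm{diag}(\sigma_i)$. Then $F(\Sigma)=Rg_0+\sum_ih(s_i)$, and we must show that $F(\Gamma)\geq F(\Sigma)$.

The matrix $\Sigma$ is a critical point of $F$. Indeed, the diagonal derivatives vanish by the choice of $\sigma_i$, and off-diagonal entries first enter $F$ at second order.

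Join $\Sigma$ to $\Gamma$ by the path $\Gamma(u)=\Sigma^{1/2}\e^{uX}\Sigma^{1/2}$, with $X$ symmetric and $0\leq u\leq1$. Along it, $\log\det\Gamma$ is affine in $u$. Let $b_i$ be the standard basis of $\RR^R$. The quantities
\begin{equation*}
\Gamma_{ii},\qquad\sum_{i,j}(\psi_i\cdot\psi_j)\Gamma_{ij}^2,\qquad\sum_{i,j}\Gamma_{ij}^3
\end{equation*}
are the squared norms of $b_i$, of $\sum_i\psi_i\otimes b_i^{\otimes2}$ and of $\sum_ib_i^{\otimes3}$, when $\RR^R$ carries the inner product $\Gamma$. Diagonalising $X$ writes each of them as a sum of exponentials in $u$ with non-negative coefficients. They are therefore convex in $u$, and $s_i+\Gamma_{ii}$ is log-convex.

Since $\alpha\leq1/3$, it follows that $F(\Gamma(u))$ is convex. Its derivative vanishes at $u=0$, which proves the claim.
\end{proof}

For the other two lemmas we use the kernel classes $\mathcal G_r$ of appendix~\ref{app:heat} and the constant $c_d$ of appendix~\ref{app:flat}. Put $T=\e^{t\nabla^2/3}$. For an operator $H$ with kernel in $\mathcal G_{1/3}$, define a symmetric tensor by
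\begin{equation*}
A_H(f)=t^{d/4}\int_M(Tf)^2\,(Hf)\,\dd x,
\end{equation*}
and let $A_0=A_{c_dT}$. By H\"older's inequality and the bounds in appendix~\ref{app:heat}, its trilinear form is uniformly bounded on unit vectors. Furthermore,
\begin{equation*}
\|A_H\|^2\leq t^{d/2}\iint p_{2t/3}(x,y)^2\,|HH^*(x,y)|\,\dd x\,\dd y=O(t^{-d/2}).
\end{equation*}

\begin{lemma}\label{lem:cert}
For every $J$ there is a tensor $A$ with $\|A\|=O(t^{-d/4})$ and the following properties, uniformly in $x\in M$:
\begin{enumerate}
\item[(i)] the trilinear form of $A-A_0$ is $O(\sqrt t)$ on unit vectors;
\item[(ii)] $A(k_x)=1+O(t^J)$;
\item[(iii)] $A(k_x,k_x,f)=O(t^J)|f|$ if $f$ is orthogonal to $k_x$ and to its first derivatives in $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a vector field $X$, let $Xk_x$ be the derivative of $k_x$ with respect to $x$. We construct $H=c_dT+\sum_{j\geq1}t^{j/2}H_j$ and $X=\sum_{j\geq1}t^{j/2}X_j$ as finite sums, so that the remainder
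\begin{equation}\label{eq:rem}
A_H(k_x,k_x,\cdot)-k_x-\sqrt t\,Xk_x
\end{equation}
is $O(t^J)$ in $L^2(M)$. Since $k_x\cdot Xk_x=0$, the tensor $A=A_H$ then has all the stated properties.

The kernels $k_x(y)$ and $\sqrt t\,X_jk_x(y)$ lie in $t^{d/4}\mathcal G_1$. So does
\begin{equation*}
3A_H(k_x,k_x,\cdot)=t^{d/4}\Big(H^*\big[(Tk_x)^2\big]+2T\big[(Tk_x)(Hk_x)\big]\Big),
\end{equation*}
because $Tk_x$ and $Hk_x$ lie in $t^{d/4}\mathcal G_{4/3}$.

Leading terms are computed on $T_xM$ as in flat space. Let $k$ be the flat Gaussian of appendix~\ref{app:flat}. If $H$ has the leading term of $c_d\,q(\nabla)T$ for a polynomial $q$, then by~\eqref{eq:M} the expression above has the leading term $(\mathcal Lq)(\nabla)k$, where
\begin{equation*}
(\mathcal Lq)(z)=q(-z)+2(\mathcal Mq)(z).
\end{equation*}
In particular $\mathcal L1=3$. So for $H=c_dT$ and $X=0$, the leading term of~\eqref{eq:rem} vanishes.

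The operator $\mathcal L$ multiplies a homogeneous polynomial of degree $m$ by $(-1)^m+2^{1-m}$, up to terms of lower degree. This factor vanishes only for $m=1$. Hence every polynomial is uniquely the sum of a linear form and $\mathcal Lq$, where $q$ has no linear part. The splitting commutes with $O(d)$, so it applies smoothly on the tangent spaces of $M$.

Suppose that~\eqref{eq:rem} lies in $t^{d/4+j/2}\mathcal G_1$ with $j\geq1$. Its leading term at $x$ is a polynomial in $\nabla$ applied to $k$. Split this polynomial as above. The part in the image of $\mathcal L$ is cancelled by a choice of $H_j\in\mathcal G_{1/3}$. The linear part is cancelled by a choice of $X_j$, since $\sqrt t\,X_jk_x$ has the leading term $-X_j(x)\cdot\nabla k$. The new remainder lies in $t^{d/4+(j+1)/2}\mathcal G_1$.

Elements of $t^{d/4}\mathcal G_1$ are bounded in $L^2(M)$, uniformly in $x$. So finitely many steps suffice.
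\end{proof}

The last lemma follows the scheme of Bianchi and Egnell~\cite{BE}: compactness, followed by a second variation. For the stability of Young's inequality in flat space, see~\cite{Christ}.

\begin{lemma}\label{lem:gap}
Let $A$ be as in lemma~\ref{lem:cert}. There are $c,C>0$ such that, for small $t$ and all unit vectors $f$,
\begin{equation*}
A(f)\leq1+Ct^J-c\dist(f,\mathcal K)^2.
\end{equation*}
\end{lemma}
\begin{proof}
Measure lengths in units of $\sqrt t$, and rescale functions isometrically. Then $A_0(f)=c_d\int(Tf)^3$. In normal coordinates, the volume element and the kernel of $T$ converge locally uniformly to the flat ones, and the kernel has a Gaussian upper bound.

\textbf{Step one}: Near-maximisers are close to $\mathcal K$.\\
Let $m=\limsup_{t\to0}\sup_{|f|=1}A_0(f)$. This is finite, and $m\geq1$ because $A_0(k_x)\to1$. Take $t_j\to0$ and unit vectors $f_j$ with $A_0(f_j)\to m$.

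Since $A_0(f_j)\leq c_d\sup|Tf_j|$, there are points $y_j$ at which $|Tf_j|$ stays bounded away from zero. In normal coordinates around $y_j$, a subsequence of $f_j$ converges weakly to some $f\in L^2(\RR^d)$. We have $Tf(0)\neq0$, so $f\neq0$.

Write $f_j=f_j'+f_j''$, where $f_j'$ is $f$ restricted to a ball of slowly growing radius and transferred to $M$. Then $|f_j''|^2\to1-|f|^2$. The functions $Tf_j''$ are bounded in $L^3$ and tend to zero locally uniformly. The functions $Tf_j'$ converge locally uniformly to $Tf$, and their $L^3$ norm outside large balls is uniformly small. The mixed terms in $\int(Tf_j'+Tf_j'')^3$ therefore tend to zero. By~\eqref{eq:young},
\begin{equation*}
m\leq c_d\int_{\RR^d}(Tf)^3+m(1-|f|^2)^{3/2}\leq|f|^3+m(1-|f|^2)^{3/2}.
\end{equation*}
As $0<|f|\leq1\leq m$, this forces $|f|=1$, $m=1$ and equality in~\eqref{eq:young}. So $f$ is a translate of $k$, and $|f_j''|\to0$. Hence $\dist(f_j,\mathcal K)\to0$ along the subsequence.

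Together with lemma~\ref{lem:cert}(i), this shows the following. For every $r>0$ there is $c(r)>0$ such that, for small $t$, $A(f)\leq1-c(r)$ whenever $\dist(f,\mathcal K)\geq r$.

\textbf{Step two}: Expand around $\mathcal K$.\\
Let $\dist(f,\mathcal K)<r$ with $r$ small, and let $k_x$ be a nearest point. Then $f=a\,k_x+u$, where $u$ is orthogonal to $k_x$ and to its first derivatives, and $a=\sqrt{1-|u|^2}$. By lemma~\ref{lem:cert},
\begin{equation*}
A(f)=a^3+3a\,A(k_x,u,u)+O(|u|^3)+O(t^J).
\end{equation*}
The quadratic form $A_0(k_x,u,u)=c_d\int(Tk_x)(Tu)^2$ has a kernel with Gaussian decay away from $x$. In normal coordinates it converges in Hilbert--Schmidt norm to the operator $B$ of appendix~\ref{app:flat}. Likewise, $k_x$ and its first derivatives converge in $L^2$ to $k$ and its first derivatives, up to sign. On the orthogonal complement of these, $B\leq1/4$. Hence $A(k_x,u,u)\leq(\frac14+o(1))|u|^2$, uniformly in $x$, and
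\begin{equation*}
A(f)\leq1-\big(\tfrac34-o(1)\big)|u|^2+O(|u|^3)+O(t^J).
\end{equation*}
Since $\dist(f,\mathcal K)^2\leq2|u|^2$, this proves the lemma near $\mathcal K$ once $r$ is small. Step one covers the remaining $f$, because $\dist(f,\mathcal K)\leq2$.
\end{proof}

\section{Necessary formulae}
\subsection{The nuclear norm}\label{app:nuc}
Tensors of finite nuclear norm form a Banach space, and $\|Q\|\leq\|Q\|_*$. Truncation does not increase either norm. Polarisation gives
\begin{equation*}
\|u^{\otimes3}-v^{\otimes3}\|_*\leq C|u-v|\max(|u|,|v|)^2.
\end{equation*}
So the Riemann sums of~\eqref{eq:Qnu} converge in nuclear norm, and $\|Q-Q^{(n)}\|_*\to0$ whenever $\|Q\|_*<\infty$.

Suppose that $\|Q\|_*<\infty$ and $\|Q-\Psi_j\|\to0$. All norms are equivalent in finite dimensions, so $\|Q^{(n)}\|_*\leq\liminf_j\|\Psi_j\|_*$ for each $n$. Letting $n\to\infty$ gives $\|Q\|_*\leq\liminf_j\|\Psi_j\|_*$.

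\subsection{Gaussians in flat space}\label{app:flat}
On $\RR^d$, let $T=\e^{\nabla^2/3}$, whose kernel is proportional to $\e^{-3|v|^2/4}$. Let $k$ be the positive unit vector proportional to $\e^{-|v|^2/4}$, and define $c_d$ by $c_d\int(Tk)^3=1$.

The sharp Young inequality~\cite{Beckner,BL}, \cite[Theorem 4.2]{LL} bounds $\|G*f\|_3$ by a constant times $\|G\|_{6/5}\|f\|_2$. For non-negative nonzero functions, equality holds exactly when $G$ and $f$ are multiples of translates of $\e^{-3v\cdot Pv}$ and $\e^{-v\cdot Pv}$, for a common positive definite $P$. Our $T$ and $k$ are such a pair. Comparing $f$ with $|f|$, we obtain for real $f$
\begin{equation}\label{eq:young}
c_d\int(Tf)^3\leq\|f\|_2^3,
\end{equation}
with equality only for non-negative multiples of translates of $k$.

The Fourier transform of $Tk$ is proportional to $\e^{-4|\omega|^2/3}$. Completing the square in the convolution gives, for every polynomial $q$,
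\begin{equation}\label{eq:M}
c_d\,T\big[(Tk)\,q(\nabla)Tk\big]=(\mathcal Mq)(\nabla)k,\qquad(\mathcal Mq)(z)=\mathbb E\,q(z/2+iZ),
\end{equation}
where $Z$ is a centred Gaussian vector with covariance $\frac3{16}I$. The operator $\mathcal M$ multiplies a homogeneous polynomial of degree $m$ by $2^{-m}$, up to terms of lower degree.

The self-adjoint operator $Bf=c_dT[(Tk)(Tf)]$ acts on the dense set of functions $q(\nabla)k$ through $\mathcal M$. Its eigenfunctions are therefore the Hermite functions, with eigenvalue $2^{-m}$ in degree $m$.

\subsection{Heat kernel expansions}\label{app:heat}
Let $\chi$ be a cutoff on $M\times M$ that equals one near the diagonal and is supported well within the injectivity radius. Put $v=\exp_x^{-1}(y)/\sqrt t$. A family of kernels belongs to $\mathcal G_r$ if, for every $J$ and uniformly on $M\times M$,
\begin{equation*}
K(x,y)=t^{-d/2}\Big(\chi(x,y)\,\e^{-|v|^2/4r}\sum_{j<J}t^{j/2}q_j(x,v)+O(t^{J/2})\Big).
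\end{equation*}
Here each $q_j$ is smooth in $x$ and polynomial of bounded degree in $v$. We call $\e^{-|v|^2/4r}q_0$ the leading term.

The heat kernel expansion, which may be differentiated~\cite[Theorem 2.30]{BGV}, shows that $p_{rt}$ and $\sqrt t$ times its first derivatives lie in $\mathcal G_r$. Their leading terms are the flat ones. This gives~\eqref{eq:Qnu} and~\eqref{eq:kk}.

The classes are closed under transposition, and under multiplication by functions of $x$ that have an expansion in $\sqrt t$ with smooth coefficients. For pointwise products and compositions,
\begin{equation*}
t^{d/2}\,\mathcal G_r\cdot\mathcal G_r\subset\mathcal G_{r/2},\qquad\mathcal G_r\circ\mathcal G_{r'}\subset\mathcal G_{r+r'}.
\end{equation*}
Under transposition, product and composition, the leading terms are respectively reflected, multiplied and convolved on $T_xM$.

To verify this, discard the points farther than $t^{2/5}$ from $x$, which costs $O(t^J)$ for every $J$. Write the remaining points as $y=\exp_x(\sqrt t\,v)$ and $z=\exp_x(\sqrt t\,v')$. In a local orthonormal frame, $\exp_z^{-1}(y)/\sqrt t$ has a Taylor expansion in $\sqrt t$ that starts with $v-v'$ and has coefficients polynomial in $v$ and $v'$. The volume element and the $q_j$ have such expansions too. The corrections to the exponents are $o(1)$ in this region and can be expanded. Gaussian integration in $v'$ then returns polynomials times a Gaussian in $v$.

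Finally, every $K\in\mathcal G_r$ satisfies the Gaussian upper bound
\begin{equation*}
|K(x,y)|\leq Ct^{-d/2}\e^{-c\dist(x,y)^2/t}+O(t^J)
\end{equation*}
for all $J$. Hence $K(x,\cdot)$ has $L^2$ norm $O(t^{-d/4})$, and $K$ maps $L^2(M)$ to $L^3(M)$ with norm $O(t^{-d/12})$.

\subsection{Vietoris--Rips complexes}\label{app:rips}
The simplices of $Y_r$ are the finite subsets of $M$ of diameter less than $r$. For a closed Riemannian manifold there is $r_0>0$ such that, for $0<r<r'<r_0$, the complex $Y_r$ is homotopy equivalent to $M$ and the inclusion $Y_r\subset Y_{r'}$ is a homotopy equivalence~\cite{Hausmann,Virk}.

\end{document}
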